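\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A short proof of optimal channel learning in diamond distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

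\begin{abstract}
Mele and Bittel proved that $O(\din\dout k/\varepsilon^2)$ queries suffice to
learn a quantum channel of Kraus rank at most $k$ to diamond-norm error
$\varepsilon$, that $\Omega(\din\dout k)$ queries are necessary, and that
$\Omega(1/\varepsilon^2)$ are necessary when $k$ is not minimal. We give a short
proof of all three statements, including the dependence of the upper bound on
the failure probability. A pretty good measurement on a Poisson number of Choi
states produces, in distribution, the map defined by a Stinespring isometry plus
independent Gaussian noise. We verify this by comparing two moment generating
functions, after which the upper bound is an estimate of the norm of one Gaussian
matrix. No purification channel, Schur--Weyl duality, pure-state tomography
theorem or semidefinite program is needed. Both lower bounds follow from one
dimension count, and no packing of channels is constructed. Beyond textbook
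facts, we import only the concentration of Haar measure on the unitary group.
\end{abstract}

\section{Introduction}

Quantum process tomography asks for a classical description of a channel that is
available only as a black box. A protocol may call the channel $N$ times, with
arbitrary quantum operations between the calls, and must then name a channel
$\widehat\Lambda$ close to the true channel $\Lambda$. We measure the error by
the diamond norm $\|\widehat\Lambda-\Lambda\|_\diamond$, which controls how well
one use can distinguish the two. Suppose that $\Lambda$ has input dimension
$\din$, output dimension $\dout$ and Kraus rank at most $k$, and write
\[
  d:=\din\dout,\qquad D:=\din\dout k,\qquad \kmin:=\lceil\din/\dout\rceil .
\]
Every Kraus rank lies between $\kmin$ and $d$, so we assume $\kmin\le k\le d$. We
also assume $\dout\ge2$, since otherwise there is only one channel.

At constant accuracy the query complexity is $\Theta(D)$~\cite{MB,GMZFL}. The
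proofs of the upper bound that we know all begin by simulating access to a random
purification of the Choi state, or to a random dilation of the channel. They then
analyse a learner for pure states or isometries. This leaves a question about the
proof itself:
\begin{quote}
\emph{Can one write down a measurement on Choi states and read off its
diamond-norm error directly?}
\end{quote}
We show that one can. Together with a shorter converse, this gives a new proof of
the following result.

\begin{theorem}[{Mele and Bittel~\cite[Theorem I.1]{MB}}]\label{thm:main}
Let $\varepsilon\in(0,1)$. Consider protocols which, for every channel $\Lambda$
of Kraus rank at most $k$, output a channel $\widehat\Lambda$ with
$\|\widehat\Lambda-\Lambda\|_\diamond\le\varepsilon$ with a fixed constant
success probability.
\begin{enumerate}
\item[(a)] There is such a protocol with $N=O(D/\varepsilon^2)$ queries.
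\item[(b)] Every such protocol has $N=\Omega(D)$.
\item[(c)] If $k>\kmin$, every such protocol has $N=\Omega(1/\varepsilon^2)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} below are explicit forms of these
bounds. Table~\ref{tab:compare} compares our ingredients with those of earlier
proofs. The complete argument is in Sections~\ref{sec:prelim}--\ref{sec:lower}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}P{2.3cm}P{4.4cm}P{4.2cm}P{3.9cm}@{}}
\toprule
\textbf{Step} & \textbf{Ref.~\cite{MB}} & \textbf{Other proofs}
  & \textbf{This paper}\\
\midrule
Law of the estimate
 & Random purification, pure-state tomography, Haar model of the error
 & Random purification or dilation~\cite{GML,LT,CYZ,GMZFL}, then a pure-state or
   isometry learner
 & One Gaussian change of variables (Lemma~\ref{lem:gauss})\\
Diamond-norm error
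 & SDP form of the norm, block Cauchy--Schwarz, marginals of Haar states, SDP
   projection
 & Operator-norm analysis of the isometry learner~\cite{HKOT,CYZ}
 & Norm of an i.i.d.\ Gaussian matrix, polar decomposition\\
Hard channels
 & Metric entropy of homogeneous spaces~\cite{Szarek}, gauge quotient,
   Stinespring continuity~\cite{KSW}
 & Haar concentration, Weingarten calculus, random packing~\cite{OG}
 & Haar concentration and the mean of a projector (Lemma~\ref{lem:ball})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. The lower-bound constructions
of~\cite{MB,OG} also give a dependence on $\varepsilon$ beyond that stated in
Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The upper bound in~\cite{MB} builds on the random purification channel of Tang,
Wright and Zhandry~\cite{TWZ}, which Pelecanos, Spilecki, Tang and
Wright~\cite{PSTW} combined with Hayashi's pure-state measurement~\cite{Hayashi}.
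Chen, Yu and Zhang~\cite{CYZ} obtained the bound independently. They simulate
tests on a random dilation and adapt the unitary learner of Haah, Kothari,
O'Donnell and Tang~\cite{HKOT}. Girardi et al.~\cite{GMZFL} realised the random
dilation as a superchannel. The purification step was simplified by Girardi, Mele
and Lami~\cite{GML} and, for bounded rank, by Lowe and Tan~\cite{LT}. The
shortest earlier route that we know inserts the construction of~\cite{LT} into
the Choi-state protocol. That route still uses Schur--Weyl duality in its
commutant form, and it needs a separate analysis of the size and direction of the
pure-state error.

Our measurement is not new. Tomography by the pretty good measurement goes back
to Haah, Harrow, Ji, Wu and Yu~\cite{HHJWY}, and purification followed by
Hayashi's measurement is itself a pretty good measurement~\cite{PSTW}. We use it
with an added radial variable, so Lemma~\ref{lem:gauss} could also be derived
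through purification. Closest in method is the work of Nayak and Zhou~\cite{NZ}
on state tomography. They analyse a Gaussian joint measurement without
representation theory, using a second-moment identity and a conditional Gaussian
law outside the support of the state. Our contribution is a direct computation of
the whole outcome law, in a form that makes the diamond-norm bound immediate. The
idea of bounding an isotropic error in operator norm and then rounding the
estimate comes from~\cite{HKOT}.

For the converse, the count of degree-$N$ polynomials in the entries of a
dilation is due to~\cite{MB,GMZFL}, after~\cite{BMQ,HKOT} for unitaries. Hiding a
pure state in one input direction is an idea of~\cite{MB}. Oufkir and
Girardi~\cite{OG} applied Haar concentration to trace distances between Choi
states. What we add is the use of the support projector to bound the mean
distance in one line, for all dimensions at once.

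Later papers go beyond Theorem~\ref{thm:main}. The lower bound is
$\Omega(D/\varepsilon^2)$ when $k\dout\ge2\din$~\cite{CZY}, and the transition to
Heisenberg scaling near $k\dout=\din$ is treated in~\cite{CGOYZ,CO}. Further
results on the failure probability appear in~\cite{YOPG,QFT}. We claim no new
query-complexity rate.

\subsection{The learning scheme and upper bound}

Let $\gamma$ be the law of a $d\times k$ matrix $G$ with independent standard
complex Gaussian entries. For $n\ge0$ define, on $(\CC^d)^{\otimes n}$,
\begin{equation}\label{eq:povm}
  S_n:=\EE\,(GG^\dagger)^{\otimes n},\qquad
  M_n(\dd X):=S_n^{-1/2}\,(XX^\dagger)^{\otimes n}\,S_n^{-1/2}\;\gamma(\dd X),
\end{equation}
where the inverse is taken on the support of $S_n$. The total mass of $M_n$ is
the projector $\Pi_n$ onto that support. Adding the element $\Id-\Pi_n$, whose
outcome will never occur, makes $M_n$ a POVM.

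For $W\ge0$ on $\CC^{\dout}\otimes\CC^{\din}$ with invertible marginal
$T:=\tr_{\mathrm{out}}W$, let $\mathcal R(W)$ be the channel with normalised Choi
state
\begin{equation}\label{eq:round}
  \frac1{\din}\,(\Id\otimes T^{-1/2})\,W\,(\Id\otimes T^{-1/2}).
\end{equation}
Multiplying $W$ by a positive number does not change $\mathcal R(W)$.

\begin{algo}[Channel tomography by a Gaussian measurement]\label{alg}
Given $\varepsilon$ and $\delta$, set
$t:=600\,\bigl(D+\din\log(2/\delta)\bigr)/\varepsilon^2$.
\begin{enumerate}
\item Draw $n$ from the Poisson distribution of mean $t$. Abort if $n>3t/2$.
\item Prepare $n$ copies of the Choi state of $\Lambda$ in parallel and measure
      $M_n$. From the outcome $X$, form $W:=XX^\dagger$.
\item Output $\widehat\Lambda:=\mathcal R(W)$. Abort if this is undefined.
\end{enumerate}
On aborting, output any fixed channel of Kraus rank at most $k$.
\end{algo}

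\begin{theorem}[Upper bound]\label{thm:upper}
For $\varepsilon\in(0,2]$ and $\delta\in(0,1)$, Algorithm~\ref{alg} makes at most
\[
  900\,\frac{\din\dout k+\din\log(2/\delta)}{\varepsilon^2}
\]
non-adaptive queries. Its output has Kraus rank at most $k$ and satisfies
$\|\widehat\Lambda-\Lambda\|_\diamond\le\varepsilon$ with probability at least
$1-\delta$.
\end{theorem}

This gives the rate of~\cite[Theorem I.2]{MB} without the condition
$\delta>4e^{-D}$ imposed there. For the target
$\frac12\|\widehat\Lambda-\Lambda\|_\diamond\le\varepsilon$, the leading constant
is $225$, compared with $256$ in~\cite{MB}.

In outline, the proof runs as follows. Write the Choi state as $KK^\dagger$ with
$K\in\CC^{d\times k}$. Without the cutoff on $n$, the matrix $W$ has exactly the
law of $(\sqrt t\,K+G)(\sqrt t\,K+G)^\dagger$. Rearranged and rescaled,
$\sqrt t\,K+G$ is a Stinespring isometry of $\Lambda$ plus $\sqrt{\din/t}$ times
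a $\dout k\times\din$ Gaussian matrix. The noise therefore has operator norm
$O(\sqrt{D/t})$, and~\eqref{eq:round} takes the polar factor.

\subsection{Special cases: states, isometries, and POVMs}

For $\din=1$ the output is $W/\tr W$, and we recover tomography of rank-$k$
states from $O((dk+\log(1/\delta))/\varepsilon^2)$ copies~\cite{OW,PSTW}. For
$k=1$ the output is itself an isometric channel. A binary POVM $\{E,\Id-E\}$ is a
channel with $\dout=2$ and Kraus rank at most $2\din$. Hence
$O(\din^2/\varepsilon^2)$ queries give an effect
$\widehat\Lambda^*(|0\rangle\langle0|)$ within $\varepsilon$ of $E$ in operator
norm, as in~\cite{MB}.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\varepsilon\in(0,1)$. Suppose that a protocol, possibly adaptive, makes at
most $N$ queries and learns every channel of Kraus rank at most $k$ to
diamond-norm error $\varepsilon$ with probability at least $p>0$. Then
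\begin{enumerate}
\item[(i)] $N\ge10^{-5}D-\log(e/p)$;
\item[(ii)] $N\ge p/\varepsilon^2-1$ if $k>\kmin$;
\item[(iii)] $N\ge1$ if $p>1/2$.
\end{enumerate}
\end{theorem}

For every fixed $p$, parts (i) and (ii) give Theorem~\ref{thm:main}(b) and (c) as
$D$ and $1/\varepsilon$ grow. For $p>1/2$, part (iii) absorbs the additive
constants. The bounds then read $N\ge10^{-5}D/3$ and $N\ge1/(4\varepsilon^2)$,
for all dimensions and all $\varepsilon\in(0,1)$.

Parts (i) and (ii) share one argument. Choose the channel at random. The success
probability is at most the dimension spanned by the final states of the protocol,
multiplied by the largest probability of an $\varepsilon$-ball. For a Haar-random
dilation with $k\le d/3$, these factors are at most $\binom{N+D-1}{N}$ and
$e^{-\Omega(D)}$. For a channel that hides one random qubit state, they are at
most $N+1$ and $\varepsilon^2$.

\subsection{Discussion and open problems}

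The simplification comes from computing the law of a classical outcome, which is
easier than constructing a quantum purification. In return, we give no efficient
circuit for $M_n$ and no reduction that accepts an arbitrary pure-state learner.
We also do not reprove the separate, finer lower bound
of~\cite[Theorem I.3]{MB}, which has further factors depending on $\varepsilon$
and $\delta$. It would be interesting to find equally short proofs of the sharp
accuracy dependence obtained in~\cite{CZY,CGOYZ,CO}.

\clearpage
\begin{center}{\Large\textbf{Supplemental Material}}\end{center}

\section{Preliminaries and technical tools}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ for the trace, Frobenius and operator norms. Expanding
$XX^\dagger-YY^\dagger=(X-Y)X^\dagger+Y(X-Y)^\dagger$ and applying H\"older's
inequality gives
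\begin{equation}\label{eq:holder}
  \|XX^\dagger-YY^\dagger\|_1\le2\|X-Y\|_2
  \qquad\text{whenever }\|X\|_2=\|Y\|_2=1.
\end{equation}
The Gaussian measure $\gamma$ on $\CC^{d\times k}$ has density
$\pi^{-D}e^{-\|X\|_2^2}$. Completing the square gives
\begin{equation}\label{eq:linear}
  \EE\,e^{2\operatorname{Re}\tr(B^\dagger G)}=e^{\|B\|_2^2}
  \qquad(B\in\CC^{d\times k}).
\end{equation}
A Poisson variable $n$ of mean $t$ satisfies $\EE\,x^n=e^{t(x-1)}$.

\subsection{Channels, Choi states and dilations}

The Choi state of a channel is
$J(\Lambda):=(\Lambda\otimes\mathrm{id})(|\Omega\rangle\langle\Omega|)$, where
$|\Omega\rangle:=\din^{-1/2}\sum_a|a,a\rangle$. For two channels,
$\|\Lambda-\Gamma\|_\diamond$ is the maximum of
$\|((\Lambda-\Gamma)\otimes\mathrm{id})(|\psi\rangle\langle\psi|)\|_1$ over unit
vectors $\psi\in\CC^{\din}\otimes\CC^{\din}$. In particular, it is at least
$\|J(\Lambda)-J(\Gamma)\|_1$.

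For a linear map $Z:\CC^{\din}\to\CC^{\dout}\otimes\CC^k$, put
$\Lambda_Z(\rho):=\tr_{\CC^k}(Z\rho Z^\dagger)$. The channels of Kraus rank at
most $k$ are exactly the maps $\Lambda_V$ with $V$ an isometry. We rearrange a
matrix $X\in\CC^{d\times k}$ into a map
$\widetilde X:\CC^{\din}\to\CC^{\dout}\otimes\CC^k$ by
$\langle b,j|\widetilde X|a\rangle:=\langle b,a|X|j\rangle$. Comparing entries
shows that
\begin{equation}\label{eq:reshape}
  J(\Lambda_{\widetilde X})=\frac{XX^\dagger}{\din},\qquad
  \tr_{\mathrm{out}}XX^\dagger=(\widetilde X^\dagger\widetilde X)^{\mathsf T},
  \qquad
  \bigl((B\otimes C)X\bigr)^{\sim}=(B\otimes\Id_k)\,\widetilde X\,C^{\mathsf T}.
\end{equation}

\subsection{Concentration bounds}

\begin{lemma}[Norm of a Gaussian matrix]\label{lem:norm}
Let $Z$ be an $m\times m'$ matrix of independent standard complex Gaussians, with
$m'\le m$. Then $\Pr[\|Z\|_\infty>6\sqrt{m+\ell}\,]\le e^{-\ell}$ for all
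$\ell\ge0$.
\end{lemma}

\begin{proof}
This is the usual net argument~\cite[Chapter 4]{Vershynin}. The unit spheres of
$\CC^m$ and $\CC^{m'}$ have $\frac14$-nets with at most $9^{2m}$ points each, and
$\|Z\|_\infty\le2\max|u^\dagger Zv|$ with $u,v$ ranging over these nets. Each
$|u^\dagger Zv|^2$ is exponential with mean one. The probability in question is
therefore at most $9^{4m}e^{-9(m+\ell)}\le e^{-\ell}$.
\end{proof}

The next result is needed only for Theorem~\ref{thm:lower}(i).

\begin{lemma}[{Concentration of Haar measure~\cite[Corollary 17]{MM}}]
\label{lem:haar}
Let $f:\mathrm U(m)\to\mathbb R$ be $L$-Lipschitz for the Frobenius norm, and let
$U$ be Haar distributed. Then, for all $s>0$,
\[
  \Pr[f(U)\le\EE f(U)-s]\le e^{-ms^2/(12L^2)} .
\]
\end{lemma}

\section{Learning quantum channels in diamond norm}\label{sec:upper}

\subsection{Regularising the estimate to a channel}

\begin{lemma}[Polar rounding]\label{lem:round}
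Let $V$ be an isometry and suppose that $\|\widetilde X-V\|_\infty\le\eta<1$.
Then $\mathcal R(XX^\dagger)$ is defined, and
$\|\mathcal R(XX^\dagger)-\Lambda_V\|_\diamond\le4\eta$.
\end{lemma}

\begin{proof}
The singular values of $\widetilde X$ lie in $[1-\eta,1+\eta]$. So the isometry
$\widehat V:=\widetilde X(\widetilde X^\dagger\widetilde X)^{-1/2}$ exists and is
within $\eta$ of $\widetilde X$ in operator norm, hence within $2\eta$ of $V$.
By~\eqref{eq:round} and~\eqref{eq:reshape},
$\mathcal R(XX^\dagger)=\Lambda_{\widehat V}$. For a unit vector $\psi$,
apply~\eqref{eq:holder} to $(\widehat V\otimes\Id)\psi$ and $(V\otimes\Id)\psi$
and trace out $\CC^k$. This gives
$\|\Lambda_{\widehat V}-\Lambda_V\|_\diamond\le2\|\widehat V-V\|_\infty\le4\eta$.
\end{proof}

\subsection{Distribution of the measurement outcome}

\begin{lemma}[Signal plus Gaussian noise]\label{lem:gauss}
Let $\rho=KK^\dagger$ be a state, with $K\in\CC^{d\times k}$. Draw $n$ from the
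Poisson distribution of mean $t$, measure $M_n$ on $\rho^{\otimes n}$, and set
$W:=XX^\dagger$ for the outcome $X$. Then $W$ has the same law as $YY^\dagger$,
where
\[
  Y:=\sqrt t\,K+G,\qquad G\sim\gamma .
\]
\end{lemma}

\begin{proof}
We begin with two properties of $S_n$; analogues for Haar averages appear
in~\cite{GML,LT}.

First, $\rho^{\otimes n}\Pi_n=\rho^{\otimes n}$, so the extra outcome never
occurs. Indeed, if $S_nv=0$, then the continuous nonnegative function
$X\mapsto v^\dagger(XX^\dagger)^{\otimes n}v$ has Gaussian mean zero. It
therefore vanishes everywhere, and in particular at $X=K$.

Second, $S_n$ commutes with $A^{\otimes n}$ for every positive definite $A$. For
real $s$ the matrix $A^{is}$ is unitary, so $A^{is}G\sim\gamma$ and $S_n$
commutes with $(A^{\otimes n})^{is}$. Differentiating at $s=0$ shows that $S_n$
commutes with $\log(A^{\otimes n})$, and hence with $A^{\otimes n}$.

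Now let $H$ be Hermitian with $\|H\|_\infty<1$, and put $A:=(\Id-H)^{-1/2}$.
Since $\|X\|_2^2-\tr(HXX^\dagger)=\|A^{-1}X\|_2^2$, a linear change of variables
gives
\begin{equation}\label{eq:tilt}
  \int e^{\tr(HXX^\dagger)}f(X)\,\gamma(\dd X)=(\det A)^{2k}\;\EE f(AG)
\end{equation}
for every nonnegative or positive-semidefinite-valued measurable $f$. We use this
identity twice.

Taking $f(X)=(XX^\dagger)^{\otimes n}$ and using the two properties of $S_n$, we
get
\begin{align*}
  \EE\bigl[e^{\tr(HW)}\,\big|\,n\bigr]
  &=(\det A)^{2k}\,
    \tr\bigl[\rho^{\otimes n}\,S_n^{-1/2}A^{\otimes n}S_nA^{\otimes n}S_n^{-1/2}
    \bigr]\\
  &=(\det A)^{2k}\,\tr\bigl[\rho^{\otimes n}\,\Pi_n\,(A^2)^{\otimes n}\bigr]
   =(\det A)^{2k}\,\|AK\|_2^{2n}.
\end{align*}
Averaging over $n$ yields
\[
  \EE\,e^{\tr(HW)}=(\det A)^{2k}\,e^{t\|AK\|_2^2-t}.
\]

Next take $f(X)=e^{2\sqrt t\operatorname{Re}\tr(K^\dagger X)-t}$. Because
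$\|K\|_2=1$, this is the density of $Y$ with respect to $\gamma$.
By~\eqref{eq:tilt}, and by~\eqref{eq:linear} with $B=\sqrt t\,AK$,
\[
  \EE\,e^{\tr(HYY^\dagger)}=(\det A)^{2k}\,e^{t\|AK\|_2^2-t}.
\]
The random Hermitian matrices $W$ and $YY^\dagger$ thus have the same finite
moment generating function near $H=0$, so they have the same law.
\end{proof}

The law of $YY^\dagger$ is the noncentral complex Wishart distribution. For
$d=k=1$, the lemma is the classical description of a noncentral chi-square
variable as a Poisson mixture of gamma variables. For $k=1$, it describes
heterodyne detection of a coherent state with a random phase.

\subsection{Diamond-norm guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm makes at most $3t/2$ queries, which is the stated number. The
matrix~\eqref{eq:round} has rank at most $k$, so the output has Kraus rank at
most $k$. Put $\ell:=\log(2/\delta)$. By Markov's inequality,
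\[
  \Pr[n>3t/2]\le(3/2)^{-3t/2}\,\EE\,(3/2)^n
  =(3/2)^{-3t/2}e^{t/2}\le e^{-t/10}\le\delta/2 .
\]
It therefore suffices to show that the algorithm without the cutoff on $n$ fails
with probability at most $\delta/2$.

Write $\Lambda=\Lambda_V$ with $V$ an isometry, and define $K$ by
$\widetilde K=V/\sqrt{\din}$. Then $J(\Lambda)=KK^\dagger$ by~\eqref{eq:reshape}.
By Lemma~\ref{lem:gauss} and the scale invariance of $\mathcal R$, the output has
the law of $\mathcal R(ZZ^\dagger)$, where
\[
  Z:=\sqrt{\din/t}\;(\sqrt t\,K+G),\qquad\text{so that}\qquad
  \widetilde Z=V+\sqrt{\din/t}\;\widetilde G .
\]
Here $\widetilde G$ is a $\dout k\times\din$ standard Gaussian matrix, and
$\din\le\dout k$. By Lemma~\ref{lem:norm}, with probability at least
$1-\delta/2$,
\[
  \|\widetilde Z-V\|_\infty\le6\sqrt{\frac{\din(\dout k+\ell)}{t}}
  =\frac{6\varepsilon}{\sqrt{600}}<\frac{\varepsilon}{4}.
\]
On this event Lemma~\ref{lem:round} gives
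$\|\mathcal R(ZZ^\dagger)-\Lambda\|_\diamond\le\varepsilon$.
\end{proof}

\section{Lower bounds for learning quantum channels}\label{sec:lower}

\subsection{A dimension bound on the success probability}

\begin{lemma}[Dimension times ball probability]\label{lem:count}
Let $\Lambda_\theta$ be a random channel such that
$\Pr_\theta[\|\Lambda_\theta-\Gamma\|_\diamond\le\varepsilon]\le q$ for every
fixed channel $\Gamma$. Suppose that $\widehat\Lambda$ is the outcome of a fixed
POVM $M$ on a unit vector $\phi_\theta$, and that all the $\phi_\theta$ lie in one
subspace of dimension $R$. Then
$\Pr[\|\widehat\Lambda-\Lambda_\theta\|_\diamond\le\varepsilon]\le Rq$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the subspace. Since
$|\phi_\theta\rangle\langle\phi_\theta|\le\Pi$, the law of $\widehat\Lambda$
given $\theta$ is bounded above by the measure $\nu:=\tr[\Pi M(\cdot)]$. This
measure does not depend on $\theta$ and has total mass $R$. By Fubini's theorem,
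the success probability is at most
$\int\Pr_\theta[\|\Lambda_\theta-\Gamma\|_\diamond\le\varepsilon]\,
\nu(\dd\Gamma)\le Rq$.
\end{proof}

\subsection{A random dilation for the dimension lower bound}

\begin{lemma}[A random channel is far from any fixed channel]\label{lem:ball}
Assume $\kmin\le k\le d/3$. Let $V$ consist of the first $\din$ columns of a
Haar-random $U\in\mathrm U(\dout k)$. Then, for every channel $\Gamma$,
\[
  \Pr[\|\Lambda_V-\Gamma\|_\diamond\le1]\le e^{-D/432}.
\]
\end{lemma}

\begin{proof}
Put $\sigma:=J(\Gamma)$ and $f(U):=\|J(\Lambda_V)-\sigma\|_1$, so that
$f(U)\le\|\Lambda_V-\Gamma\|_\diamond$. Let $P$ be the projector onto the support
of $J(\Lambda_V)$. Its rank is at most $k$.

For unitaries $B$ and $C$, the substitution
$V\mapsto(B\otimes\Id_k)VC^{\mathsf T}$ preserves the law of $V$.
By~\eqref{eq:reshape}, it conjugates $P$ by $B\otimes C$. Such products span all
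$d\times d$ matrices, so $\EE P$ is a multiple of the identity, and
$\EE P\le(k/d)\,\Id$. Since $\|2P-\Id\|_\infty=1$,
\[
  \EE f\ \ge\ \EE\tr\bigl[(2P-\Id)(J(\Lambda_V)-\sigma)\bigr]
  \ =\ 2-2\tr(\sigma\,\EE P)\ \ge\ 2-\frac{2k}{d}\ \ge\ \frac43 .
\]
By~\eqref{eq:holder} and~\eqref{eq:reshape}, $f$ is Lipschitz with constant
$2/\sqrt{\din}$. Lemma~\ref{lem:haar}, with $m=\dout k$ and $s=1/3$, gives
$\Pr[f\le1]\le e^{-D/432}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
If $d<12$, then $D<144$ and the claimed bound is negative. Otherwise set
$k':=\min\{k,\lfloor d/3\rfloor\}$ and $D':=dk'$. Since $\dout\ge2$, we have
$\lfloor d/3\rfloor\ge d/4\ge\din/\dout$. Hence $k'\ge\kmin$ and $D'\ge D/4$. Run
the protocol on the random channel $\Lambda_V$ of Lemma~\ref{lem:ball}, with $k'$
in place of $k$.

Pad the protocol to exactly $N$ queries, purify its operations, defer its
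measurements, and implement each query by $V$. The output is then the outcome of
a fixed POVM on a unit vector
\[
  \phi_V=U_N(V\otimes\Id)U_{N-1}\cdots U_1(V\otimes\Id)\phi_0 ,
\]
where $\phi_0$ and the isometries $U_i$ do not depend on $V$. This is a
homogeneous polynomial of degree $N$ in the $D'$ entries of $V$, with vector
coefficients. All the $\phi_V$ lie in the span of these $\binom{N+D'-1}{N}$
coefficients. Lemmas~\ref{lem:count} and~\ref{lem:ball} give
\[
  p\le\binom{N+D'-1}{N}\,e^{-D'/432}.
\]
The binomial coefficient is the coefficient of $x^N$ in $(1-x)^{-D'}$, so it is
at most $x^{-N}(1-x)^{-D'}$ for $0<x<1$. Choose $x=e^{-7}$, for which
$(1-x)^{-1}\le e^{1/1000}$. Then
\[
  \log p\le7N+\frac{D'}{1000}-\frac{D'}{432}\le7N-\frac{D}{4000}.
\]
Thus $N\ge D/28000-\frac17\log(1/p)$, which implies the claim.
\end{proof}

\begin{remark}[Stronger access models]
The proof already lets the protocol keep the environment of the dilation. As
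in~\cite{MB,GMZFL}, it also covers indefinite causal order. In that
model~\cite{BMQ} the output law is
$\langle v^{\otimes N}|F(\cdot)|v^{\otimes N}\rangle$, where $v$ is the vector of
entries of $V$ and $F$ is a positive-operator-valued measure with some total mass
$F_0$. Use $\phi_V:=F_0^{1/2}v^{\otimes N}$ and the POVM
$F_0^{-1/2}F(\cdot)F_0^{-1/2}$ on the support of $F_0$.
\end{remark}

\subsection{A random qubit for the accuracy lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Fix a channel $\Lambda_0$ of Kraus rank $\kmin$ and an input basis vector
$|a\rangle$, and put $Q:=\Id-|a\rangle\langle a|$. For a Haar-random unit vector
$\psi\in\CC^2\subseteq\CC^{\dout}$, define
\[
  \Phi_\psi(\rho):=\Lambda_0(Q\rho Q)
  +\langle a|\rho|a\rangle\,|\psi\rangle\langle\psi| .
\]
This is a channel of Kraus rank at most $\kmin+1\le k$. One copy of $\psi$
simulates one query: measure $\{Q,\Id-Q\}$, then apply $\Lambda_0$ or output the
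copy, according to the result. The protocol therefore amounts to a fixed POVM on
$\psi^{\otimes N}$. These vectors lie in the symmetric subspace of $N$ qubits,
which has dimension $N+1$.

Suppose that $\Phi_\psi$ and $\Phi_{\psi_0}$ are both within $\varepsilon$ of a
channel $\Gamma$. Evaluating them on $|a\rangle\langle a|$ gives
\[
  2\sqrt{1-|\langle\psi_0|\psi\rangle|^2}
  =\bigl\||\psi\rangle\langle\psi|-|\psi_0\rangle\langle\psi_0|\bigr\|_1
  \le2\varepsilon .
\]
For fixed $\psi_0$, the overlap $|\langle\psi_0|\psi\rangle|^2$ is uniform on
$[0,1]$. So every $\varepsilon$-ball has probability at most $\varepsilon^2$, and
Lemma~\ref{lem:count} gives $p\le(N+1)\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
For $b=0,1$, choose an isometry $V_b$ with $V_b|a\rangle=|b\rangle\otimes|j\rangle$,
where $|a\rangle$ and $|j\rangle$ are fixed basis vectors. The channels
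$\Lambda_{V_0}$ and $\Lambda_{V_1}$ are at distance $2$, so no output is within
$\varepsilon$ of both. A protocol without queries has the same output law on the
two channels, which forces $p\le1/2$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove
Theorem~\ref{thm:main}.

\end{document}
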